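\documentclass[journal]{IEEEtran}
\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}

\title{Complexity thresholds for learning smooth $Q$-functions that are strongly convex in the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a $\bm{Q}$-function over the input can be a convex problem even when the function is not convex in the state. This paper asks whether that property also makes the optimal $\bm{Q}$-function tractable to learn at a given state. We consider deterministic discounted problems with smooth data and a compact convex input set, whose optimal $\bm{Q}$-function is smooth and strongly convex in the input, and we count evaluations of the model and its derivatives. The answer depends on the discount factor $\bm{\gamma}$ and on a gain $\bm{\Lambda}$, which bounds the expansion of the closed loop under linear perturbations of the policy problem. For deterministic algorithms and a sufficiently large smoothness bound, the worst-case cost of an $\bm{\eps}$-accurate optimal input, taken over all dimensions, is polylogarithmic in $\bm{1/\eps}$ if $\bm{\gamma\Lambda^2\le1}$, lies between two positive powers of $\bm{1/\eps}$ if $\bm{\gamma\Lambda<1<\gamma\Lambda^2}$, and is unbounded if $\bm{\gamma\Lambda\ge1}$. In the first two regimes we obtain global lower bounds on the optimal $\bm{Q}$-function that are arbitrarily tight at any finite set of points, without assuming strong duality. If $\bm{\gamma\Lambda>1}$, even randomized algorithms need a number of evaluations exponential in the dimension. For rational $\bm{\gamma}$, explicitly given models then admit no polynomial-time algorithm unless NP $\bm{=}$ RP.
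\end{abstract}

\section{Introduction}

A $Q$-function reduces an infinite-horizon control problem to one minimization over the current input. This reduction is most useful when the minimization is convex, and several methods in reinforcement learning build that property into their function approximators \cite{gu,amos}. Convexity in the input is much weaker than convexity of the control problem, since it leaves room for nonlinear dynamics and for an arbitrary smooth value function.

Warrington \cite{warrington} approximates the optimal $Q$-function from below by generalized Benders cuts, building on Dual Dynamic Programming (DDP) \cite{pereira,gddp}. Under strong duality and regularity assumptions, that method drives the Bellman error to zero at finitely many chosen points. It gives no bound on the number of iterations, and a small Bellman error at those points need not mean a small error in the function itself. The conclusion of \cite{warrington} proposes two directions: learning along trajectories, and studying problems whose policy problem is convex although the $Q$-function is not convex in the state. The present paper asks whether such problems escape the curse of dimensionality.

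With Lipschitz assumptions alone, the cost of dynamic programming is exponential in the dimension \cite{chow}, and exponential lower bounds hold even for the value at one state \cite{onestate}. For convex problems, DDP has bounds that depend on the state dimension \cite{lan,ju}. Dimension-free bounds were recently obtained for finite-horizon problems with jointly convex stage costs that are strongly convex in the decision \cite{barros}. For nonconvex problems, global convergence of policy gradient methods is known under conditions on the $Q$-functions of a whole class of policies \cite{bhandari}. The closest results to ours concern finite horizons. Kim \emph{et al.}~\cite{kim} relate local minimizers of trajectory optimization to those of the dynamic programming subproblems, and Chen \emph{et al.}~\cite{chen} derive gradient dominance from conditions that involve the optimal $Q$-functions. On the negative side, a different assumption on the optimal $Q$-function, linearity in known features, does not make planning tractable \cite{weisz,kane}.

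In this paper we study deterministic, discounted, smooth problems whose optimal $Q$-function is smooth and strongly convex in the input. We define a closed-loop gain $\Lambda$ and prove that the worst-case complexity of deterministic algorithms changes character twice, provided the smoothness bound is large enough. At $\gamma\Lambda^2=1$ it passes from polylogarithmic to polynomial in the accuracy, and at $\gamma\Lambda=1$ it ceases to be independent of the dimension. Below the second threshold, a trajectory-based algorithm yields valid cuts whose true error is small. Above it, the problem is exponentially hard even if the dynamics are $x_{t+1}=u_t$, the value function is affine, and the optimal policy is constant. Comparisons between discounting and expansion are familiar from the regularity theory of value functions \cite{hinderer,fractal}. To our knowledge, these two complexity thresholds are new.

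Section \ref{sec:problem} states the assumptions and the main result, and Section \ref{sec:cuts} analyzes errors in the multipliers of a cut. Section \ref{sec:alg} gives the algorithm and the upper bounds, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conc} concludes.

\section{Problem statement}\label{sec:problem}

\subsection{Infinite-horizon control problem}

For a discount factor $\gamma\in(0,1)$, consider
\begin{align}
V^\star(x):=\inf_{u_0,u_1,\ldots\in\U}\quad&\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\label{eq:problem}\\
\text{s.~t.}\quad&x_{t+1}=f(x_t,u_t),\quad x_0=x.\nonumber
\end{align}
The sets $\X\subseteq\R^{n_x}$ and $\U\subseteq\R^{n_u}$ are closed and convex with nonempty interior, and $\U$ lies in the unit ball. The dynamics $f$ map $\X\times\U$ into $\X$, so there are no further state constraints. All norms are Euclidean, and $L\ge1$ is a constant.

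\begin{ass}\label{ass:model}
The functions $\ell$ and $f$ are continuously differentiable. The quantities $|\ell|$, $\|\nabla\ell\|$ and $\|Df\|$ are at most $L$, and $\nabla\ell$ and $Df$ are $L$-Lipschitz.
\end{ass}

It follows that $|V^\star|\le L/(1-\gamma)$, and that $V^\star$ is the unique bounded solution of the Bellman equation
\begin{equation}\label{eq:bellman}
\begin{aligned}
V^\star(x)&=\inf_{u\in\U}Q^\star(x,u),\\
Q^\star(x,u)&=\ell(x,u)+\gamma V^\star(f(x,u)).
\end{aligned}
\end{equation}
We allow $\ell$ to be negative, as adding a constant to it changes no policy.

\subsection{$Q$-functions convex in the input}

\begin{ass}\label{ass:convex}
The function $Q^\star$ is continuously differentiable, $\|\nabla Q^\star\|\le L$, and $\nabla Q^\star$ is $L$-Lipschitz. For each $x\in\X$, the function $Q^\star(x,\cdot)$ is $1$-strongly convex on $\U$.
\end{ass}

No convexity in $x$ is assumed, and none is assumed for the $Q$-functions of other policies. For $w\in\R^{n_u}$, define the \emph{tilted policy} $\pi_w(x)$ as the minimizer in
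\[
V_w(x):=\min_{u\in\U}\,\{Q^\star(x,u)+w^\top u\}.
\]
The optimal policy is $\pi^\star=\pi_0$. Let $K\le L$ be a Lipschitz constant of $\nabla_uQ^\star$ with respect to $x$. Strong convexity gives
\begin{equation}\label{eq:pilip}
\|\pi_w(x)-\pi_{w'}(x')\|\le K\|x-x'\|+\|w-w'\|,
\end{equation}
and Danskin's theorem gives
\begin{equation}\label{eq:danskin}
\nabla_xV_w(x)=\nabla_xQ^\star(x,\pi_w(x)),\quad\nabla_wV_w(x)=\pi_w(x).
\end{equation}

\begin{ass}\label{ass:gain}
For all $w\in\R^{n_u}$ and $(\hat x,\hat u)\in\X\times\U$, the map $F(x):=f(x,\hat u)+D_uf(\hat x,\hat u)\,\pi_w(x)$ satisfies
\[
\limsup_{x\to\hat x}\frac{\|F(x)-F(\hat x)\|}{\|x-\hat x\|}\le\Lambda.
\]
\end{ass}

We call $\Lambda>0$ the \emph{closed-loop gain}. If $f(x,u)=f_0(x)+Bu$, the assumption says that every tilted closed loop $x\mapsto f(x,\pi_w(x))$ is $\Lambda$-Lipschitz. In general it holds with $\Lambda=\sup\|D_xf\|+K\sup\|D_uf\|$, so every problem satisfying Assumptions \ref{ass:model} and \ref{ass:convex} has a finite gain.

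We write $\Pc(\gamma,\Lambda,L)$ for the class of problems, of all dimensions, that satisfy the three assumptions. Examples are given in the Appendix.

\subsection{Query complexity}

An algorithm knows $\gamma,\Lambda,L,\X,\U$ and a state $x_0$. A \emph{query} at any $(x,u)\in\X\times\U$ returns $\ell$, $f$ and their first derivatives there. Let $N(\eps)$ be the least number of queries with which a deterministic algorithm can return an input within distance $\eps$ of $\pi^\star(x_0)$, for every problem in $\Pc(\gamma,\Lambda,L)$ and every $x_0$. Put
\[
\sigma:=\frac{\log(\gamma\Lambda^2)}{\log(1/\gamma)}.
\]
Then $\sigma=0$ corresponds to $\gamma\Lambda^2=1$, and $\sigma=1$ to $\gamma\Lambda=1$. Throughout, constants in $O(\cdot)$ depend only on $\gamma,\Lambda,L$.

\begin{thm}[Two thresholds]\label{thm:main}
There are an absolute constant $c_0>0$ and a constant $L_0(\gamma,\Lambda)$ such that the following hold for $L\ge L_0$ and all sufficiently small $\eps$.
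\begin{enumerate}
\item[(i)] If $\gamma\Lambda^2<1$, then $N(\eps)=O(\log^2(1/\eps))$. If $\gamma\Lambda^2=1$, then $N(\eps)=O(\log^6(1/\eps))$.
\item[(ii)] If $\gamma\Lambda<1<\gamma\Lambda^2$, then
\[
\tfrac14\eps^{-c}\le N(\eps)=O\big(\eps^{-4\sigma/(1-\sigma)}\log^2(1/\eps)\big),
\]
where $c=c_0/(1/\sigma+\log(1/\gamma))$.
\item[(iii)] If $\gamma\Lambda\ge1$, then $N(\eps)=\infty$.
\end{enumerate}
The upper bounds hold for every $L\ge1$.
\end{thm}

The theorem follows from Theorems \ref{thm:upper}, \ref{thm:poly} and \ref{thm:boundary}. For $\gamma\ge\frac12$ and $0<\sigma\le\frac12$, both exponents in (ii) are within absolute constant factors of $\sigma$. Theorems \ref{thm:exp} and \ref{thm:np} strengthen (iii) when $\gamma\Lambda>1$.

\section{Cuts with inexact multipliers}\label{sec:cuts}

In this section and the next, the problem belongs to $\Pc(\gamma,\Lambda,L)$ and $\theta:=\gamma\Lambda<1$.

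\subsection{Multipliers along a trajectory}

Fix $x_0$ and a horizon $T$. For $\bu=(u_0,\ldots,u_{T-1})\in\U^T$, let $x_1,\ldots,x_T$ be the resulting states, and put
\[
J(\bu):=\sum_{t=0}^{T-1}\gamma^t\ell(x_t,u_t).
\]
Starting from $p_T=0$, define backward in time
\begin{equation}\label{eq:adjoint}
\begin{aligned}
H_t(x,u)&:=\ell(x,u)+\gamma p_{t+1}^\top f(x,u),\\
p_t&:=\nabla_xH_t(x_t,u_t),\quad g_t:=\nabla_uH_t(x_t,u_t).
\end{aligned}
\end{equation}
Up to a constant, $H_t$ has the form of a generalized Benders cut \cite{warrington} with multiplier $\gamma p_{t+1}$. By \eqref{eq:bellman}, its gradient at $(x_t,u_t)$ equals that of $Q^\star$ when $p_{t+1}=\nabla V^\star(x_{t+1})$. The first lemma bounds the effect of an error $e$ in the multiplier.

\begin{lem}\label{lem:gain}
Let $A=D_xf(x,u)$ and $B=D_uf(x,u)$ for some $(x,u)\in\X\times\U$. For every $e\in\R^{n_x}$, with $w=B^\top e$,
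\begin{equation}\label{eq:gain}
\|\nabla_xQ^\star(x,\pi_w(x))-\nabla V^\star(x)+A^\top e\|\le\Lambda\|e\|.
\end{equation}
Moreover, $\|A\|\le\Lambda$.
\end{lem}
\begin{proof}
By continuity we may take $x$ in the interior of $\X$. By \eqref{eq:danskin}, the vector in \eqref{eq:gain} is the gradient at $y=x$ of
\begin{align*}
\psi(y)&:=V_w(y)-V_0(y)+e^\top f(y,u)\\
&\phantom{:}=\int_0^1e^\top\big(f(y,u)+B\pi_{\tau w}(y)\big)\,d\tau.
\end{align*}
The difference quotients of the integrand are uniformly bounded by \eqref{eq:pilip}. Fatou's lemma and Assumption \ref{ass:gain} give $\limsup_{y\to x}|\psi(y)-\psi(x)|/\|y-x\|\le\Lambda\|e\|$, which proves \eqref{eq:gain}. Hence $\|A^\top e\|\le\Lambda\|e\|+2L$ for all $e$, and scaling $e$ gives the last claim.
\end{proof}

\subsection{Descent and accuracy}

For a finite sequence of vectors, write $\|z\|_\gamma^2:=\sum_t\gamma^t\|z_t\|^2$. Define
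\[
S:=\sum_{t=0}^T(\sqrt\gamma\Lambda)^t,\qquad P:=\frac L{1-\theta},
\]
and the step size $\eta:=1/[L(1+P)(1+L^2S^2)]$. Consider the update
\begin{equation}\label{eq:step}
u_t^+:=\mathrm{Proj}_\U(u_t-\eta g_t),\quad t=0,\ldots,T-1.
\end{equation}
Put $r_t:=(u_t-u_t^+)/\eta$ and $\Delta:=J(\bu)-J(\bu^+)$. The vector $r_t-g_t$ is normal to $\U$ at $u_t^+$, so $g_t^\top r_t\ge\|r_t\|^2$.

\begin{lem}\label{lem:descent}
We have $\Delta\ge\frac\eta2\sum_t\gamma^tg_t^\top r_t\ge\frac\eta2\|r\|_\gamma^2$.
\end{lem}
\begin{proof}
Lemma \ref{lem:gain} gives $\|p_t\|\le L+\theta\|p_{t+1}\|$. Thus $\|p_t\|\le P$, and $\nabla H_t$ is $L(1+P)$-Lipschitz.

Let $x_t^+$ be the states under $\bu^+$, and let $\delta x_t=x_t^+-x_t$ and $\delta u_t=u_t^+-u_t$. Then $\|\delta x_{t+1}\|\le\Lambda\|\delta x_t\|+L\|\delta u_t\|$. Young's convolution inequality gives $\|\delta x\|_\gamma\le LS\|\delta u\|_\gamma$. Since $\delta x_0=0$ and $p_T=0$,
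\begin{align*}
-\Delta&=\sum_{t=0}^{T-1}\gamma^t\big[H_t(x_t^+,u_t^+)-H_t(x_t,u_t)-p_t^\top\delta x_t\big]\\
&\le\sum_{t=0}^{T-1}\gamma^tg_t^\top\delta u_t+\frac1{2\eta}\|\delta u\|_\gamma^2.
\end{align*}
Substitute $\delta u_t=-\eta r_t$ and use $g_t^\top r_t\ge\|r_t\|^2$.
\end{proof}

Although $J$ need not be convex, a small decrease implies global accuracy. Define the error
\begin{align*}
\mathcal E(\bu):={}&2\big(Q^\star(x_0,u_0)-V^\star(x_0)\big)\\
&+|J(\bu)-V^\star(x_0)|+\|p_0-\nabla V^\star(x_0)\|^2.
\end{align*}
By strong convexity, its first term is at least $\|u_0-\pi^\star(x_0)\|^2$.

\begin{lem}\label{lem:error}
There is a constant $C_0\ge L/(1-\gamma)$, computable from $\gamma,\Lambda,L$ alone, such that for all $T$ and all $\bu\in\U^T$,
\[
\mathcal E(\bu)\le C_0\big(\gamma^TS^2+S^4\Delta\big).
\]
\end{lem}
\begin{proof}
Write $Q_t:=Q^\star(x_t,\cdot)$, and let $A_t,B_t$ be the Jacobians of $f$ at $(x_t,u_t)$. Put $e_t:=p_t-\nabla V^\star(x_t)$ and $w_t:=\gamma B_t^\top e_{t+1}$. Differentiating \eqref{eq:bellman} and comparing with \eqref{eq:adjoint} gives
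\[
g_t=\nabla Q_t(u_t)+w_t,\quad p_t=\nabla_xQ^\star(x_t,u_t)+\gamma A_t^\top e_{t+1}.
\]
Since $r_t-g_t$ is normal to $\U$ at $u_t^+$, we have $u_t^+=\pi_{w_t'}(x_t)$ for $w_t':=g_t-r_t-\nabla Q_t(u_t^+)$. As $\eta L\le1$,
\[
\|w_t'-w_t\|\le2\|r_t\|,
\]
and \eqref{eq:pilip} gives $\|u_t-\pi_{w_t}(x_t)\|\le3\|r_t\|$. Lemma \ref{lem:gain}, applied with $e=\gamma e_{t+1}$, now yields
\begin{equation}\label{eq:recursion}
\|e_t\|\le\theta\|e_{t+1}\|+3L\|r_t\|,\qquad\|e_T\|\le L.
\end{equation}
After multiplication by $\gamma^{t/2}$, this recursion has ratio $\sqrt\gamma\Lambda$. Young's inequality therefore gives
\begin{equation}\label{eq:ebound}
\|e\|_\gamma\le LS\big(\gamma^{T/2}+3\|r\|_\gamma\big),\qquad\|w\|_\gamma\le L\|e\|_\gamma.
\end{equation}

Next we bound the advantages $a_t:=Q_t(u_t)-V^\star(x_t)\ge0$. Convexity gives
\[
Q_t(u_t)-Q_t(u_t^+)\le\eta(g_t-w_t)^\top r_t.
\]
Optimality of $u_t^+$ for the tilt $w_t'$, together with \eqref{eq:pilip}, gives
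\[
Q_t(u_t^+)-V^\star(x_t)\le w_t'^\top(\pi^\star(x_t)-u_t^+)\le\|w_t'\|^2.
\]
Adding the two inequalities, $a_t\le\eta g_t^\top r_t+4\|w_t\|^2+7\|r_t\|^2$. By Lemma \ref{lem:descent}, $\|r\|_\gamma^2\le2\Delta/\eta=O(S^2\Delta)$. With \eqref{eq:ebound} this shows
\[
\sum_{t=0}^{T-1}\gamma^ta_t+\|e_0\|^2=O\big(\gamma^TS^2+S^4\Delta\big).
\]
Finally, \eqref{eq:bellman} telescopes to the performance difference identity \cite{kakade}
\begin{equation}\label{eq:pdl}
J(\bu)-V^\star(x_0)=\sum_{t=0}^{T-1}\gamma^ta_t-\gamma^TV^\star(x_T).
\end{equation}
The result follows from $|V^\star|\le L/(1-\gamma)$.
\end{proof}

Inequality \eqref{eq:recursion} shows where the two thresholds come from. Each backward step can multiply the error $\|e_t\|$ by $\gamma\Lambda$, and its discounted square $\gamma^t\|e_t\|^2$ by $\gamma\Lambda^2$. The first factor decides whether truncating the horizon is harmless. The second decides whether progress at distant stages must show up in the cost.

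\section{Trajectory algorithm for $Q$-functions}\label{sec:alg}

Algorithm \ref{alg} repeats step \eqref{eq:step} until the decrease is small. It is the classical adjoint gradient method in a discounted norm. We analyze it by a gradient dominance argument in the manner of \cite{polyak}.

\begin{algorithm}[t]
\caption{Trajectory algorithm at state $x_0$}\label{alg}
\begin{algorithmic}[1]
\STATE Take the least $T\ge1$ with $C_0\gamma^TS^2\le\eps^2/2$
\STATE Set $\eps_{\rm tol}=\eps^2/(2C_0S^4)$ and choose any $\bu\in\U^T$
\WHILE{TRUE}
\STATE Simulate $x_1,\ldots,x_T$ and compute $p_t,g_t$ from \eqref{eq:adjoint}
\STATE Compute $\bu^+$ from \eqref{eq:step}
\IF{$J(\bu)-J(\bu^+)\le\eps_{\rm tol}$}
\STATE \textbf{break}
\ENDIF
\STATE $\bu\gets\bu^+$
\ENDWHILE
\STATE Return $u_0$, $J(\bu)$ and $p_0$
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy at one state}

\begin{thm}[Dimension-free termination]\label{thm:upper}
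Let $\gamma\Lambda<1$ and $0<\eps\le\frac12$. On every problem in $\Pc(\gamma,\Lambda,L)$, Algorithm \ref{alg} terminates with $\mathcal E(\bu)\le\eps^2$. Its number of queries satisfies the upper bounds in Theorem \ref{thm:main}.
\end{thm}
\begin{proof}
Since $\gamma^TS^2\le(T+1)^2\max\{\gamma,\theta^2\}^T$, the horizon exists and $T=O(\log(1/\eps))$. At termination, Lemma \ref{lem:error} gives $\mathcal E(\bu)\le\eps^2$.

Put $E:=J(\bu)-V^\star(x_0)-\eps^2/2$. Lemma \ref{lem:error} gives $E\le C_0S^4\Delta$, so one iteration replaces $E$ by at most $(1-1/(C_0S^4))E$. Initially $E\le2L/(1-\gamma)$. Hence $E\le\eps^2/2$ after $O(S^4\log(1/\eps))$ iterations. By \eqref{eq:pdl} and the choice of $T$, we always have $E\ge-\eps^2$. Each nonterminal iteration lowers $E$ by more than $\eps_{\rm tol}$, so at most $3C_0S^4+1$ further iterations occur. An iteration takes $O(T)$ queries, and the total is $O(S^4\log^2(1/\eps))$.

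If $\gamma\Lambda^2<1$, then $S=O(1)$. If $\gamma\Lambda^2=1$, then $S=T+1$. If $\gamma\Lambda^2>1$, then $S^2=O((\gamma\Lambda^2)^T)$ and $\gamma^TS^2=O(\theta^{2T})$, so $T\le\log(1/\eps)/\log(1/\theta)+O(1)$. Because $\log(1/\theta)=\frac12(1-\sigma)\log(1/\gamma)$, this gives $S^4=O(\eps^{-4\sigma/(1-\sigma)})$.
\end{proof}

By \eqref{eq:pdl} with $T\to\infty$, applying the returned input at each state visited gives a closed-loop cost within $\eps^2/(2(1-\gamma))$ of the optimum.

\subsection{Valid cuts at finitely many points}

Given a pair $(\hat x,\hat u)$, run Algorithm \ref{alg} from $f(\hat x,\hat u)$, and put
\[
\hat Q:=\ell(\hat x,\hat u)+\gamma J(\bu),\quad\hat g:=\nabla(\ell+\gamma p_0^\top f)(\hat x,\hat u).
\]
With $\delta=(\delta x,\delta u):=(x-\hat x,u-\hat u)$, define the cut
\begin{equation}\label{eq:cut}
q(x,u):=\hat Q+\hat g^\top\delta+\tfrac14\|\delta u\|^2-3L^2(\|\delta x\|^2+\eps^2).
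\end{equation}

\begin{thm}[Tight lower bounds]\label{thm:cuts}
Under the hypotheses of Theorem \ref{thm:upper}, let $q_1,\ldots,q_M$ be the cuts \eqref{eq:cut} at any $M$ pairs in $\X\times\U$. Their pointwise maximum is strongly convex in $u$, is at most $Q^\star$ everywhere, and is within $4L^2\eps^2$ of $Q^\star$ at each of the $M$ pairs.
\end{thm}
\begin{proof}
Consider one cut. Theorem \ref{thm:upper} gives $|\hat Q-Q^\star(\hat x,\hat u)|\le\eps^2$ and $\|\hat g-\nabla Q^\star(\hat x,\hat u)\|\le L\eps$. Use smoothness in $x$ at the input $u$, and then strong convexity in $u$ at the state $\hat x$:
\begin{align*}
Q^\star(x,u)\ge{}&\hat Q-\eps^2+\hat g^\top\delta-L\eps\|\delta\|+\tfrac12\|\delta u\|^2\\
&-L\|\delta x\|\|\delta u\|-\tfrac L2\|\delta x\|^2.
\end{align*}
The bounds $L\eps\|\delta\|\le2L^2\eps^2+\frac18\|\delta\|^2$ and $L\|\delta x\|\|\delta u\|\le2L^2\|\delta x\|^2+\frac18\|\delta u\|^2$ give $q\le Q^\star$. At $\delta=0$ the gap is at most $\eps^2+3L^2\eps^2$. Each cut is $\frac12$-strongly convex in $u$, and hence so is the maximum.
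\end{proof}

The number of queries is linear in $M$ and independent of $n_x$ and $n_u$. In contrast to \cite{warrington}, the guarantee concerns the distance to $Q^\star$, and needs neither strong duality nor a global minimization over states.

\section{Worst-case problems}\label{sec:lower}

All problems in this section have linear dynamics, which may be disclosed to the algorithm. The query bounds remain valid if a query reveals the germ of $\ell$, that is, its restriction to an arbitrarily small neighborhood of the query point.

\subsection{Polynomial complexity for $\gamma\Lambda^2>1$}

We first build a function of $k$ variables that becomes strongly convex in each variable once the later ones have been minimized out. Each added variable doubles the cost of finding the optimal value of the first. The nesting resembles Nesterov's Chebyshev--Rosenbrock function \cite{jarre}, and the proof uses a resisting oracle \cite{nemirovski}.

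Fix a $C^2$ function $\beta:\R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-\frac12,\frac12)$. For $\Gamma\ge201$, let
\[
\Z_j:=\{z\in\R^j:|z_i|\le\Gamma^{j-i},\ i=1,\ldots,j\}.
\]
Thus $(y,s)\in\Z_j$ exactly when $y/\Gamma\in\Z_{j-1}$ and $|s|\le1$. Call a $C^2$ function $\phi_j:\R^{j-1}\to[-1,1]$ \emph{admissible} if $\|\nabla\phi_j\|\le\frac14$ and $\|\nabla^2\phi_j\|\le1$. In particular, $\phi_1$ is a constant. Given admissible $\phi_1,\ldots,\phi_k$, set $\Psi_0:=0$ and, on $\Z_j$,
\begin{equation}\label{eq:Psi}
\Psi_j(y,s):=d^2+\lambda\beta(d)\Psi_{j-1}(y/\Gamma),\quad d:=s-\phi_j(y).
\end{equation}
The $C^2$ norm below is the largest of the suprema of the absolute value, the gradient norm and the Hessian operator norm.

\begin{lem}\label{lem:Psi}
There is an absolute constant $\lambda\in(0,\frac14]$ such that every $\Psi_j$ has $C^2$ norm at most $8$, with $\partial_s^2\Psi_j\ge1$ and $\|\nabla_y\partial_s\Psi_j\|\le1$. Moreover,
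\[
\min_{|s|\le1}\Psi_j(y,s)=\lambda\Psi_{j-1}(y/\Gamma),
\]
and the minimum is attained at $s=\phi_j(y)$.
\end{lem}
\begin{proof}
On $\Z_j$ we have $|d|\le2$, $\|\nabla d\|^2\le\frac{17}{16}$ and $\|\nabla^2d\|\le1$. Thus $d^2$ has $C^2$ norm at most $7$, and that of $\beta(d)$ is bounded by an absolute constant. Choose $\lambda$ so that the second term in \eqref{eq:Psi} has $C^2$ norm at most $\frac12$ whenever that of $\Psi_{j-1}$ is at most $8$. The derivative bounds follow by induction, since $\partial_s^2(d^2)=2$ and $\|\nabla_y\partial_s(d^2)\|\le\frac12$. Finally, $\partial_s\Psi_j=0$ at $d=0$, and $\Psi_j$ is convex in $s$.
\end{proof}

\begin{lem}\label{lem:adversary}
For any deterministic algorithm that makes fewer than $2^{k-1}$ queries to $\Psi_k$, there are admissible $\phi_2,\ldots,\phi_k$ for which it receives the same answers with $\phi_1=1$ as with $\phi_1=-1$.
\end{lem}
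\begin{proof}
For a query $z^k\in\Z_k$, write recursively $z^j=(y^j,s^j)$ and $z^{j-1}:=y^j/\Gamma$. The query \emph{hits} level $j$ if $|s^j-\phi_j(y^j)|\le\frac12$. It \emph{reads} level $j$, at the \emph{address} $y^j$, if it hits all of the levels $j+1,\ldots,k$. If level $j$ is not hit, the second term of \eqref{eq:Psi} vanishes near $z^j$. The answer therefore depends only on the germs of the $\phi_j$ at the addresses read.

Let $\omega$ be the radial function equal to $1$ for $\|y\|\le8$, to $0$ for $\|y\|\ge16$, and to $1-10t^3+15t^4-6t^5$ in between, where $t=\|y\|/8-1$. It is admissible in every dimension.

Start with $\phi_2=\cdots=\phi_k=0$, and process each query in the order $j=k,k-1,\ldots,2$, stopping at the first level not hit. Call a read of level $j$ \emph{fresh} if its address is at distance greater than $32$ from those of all earlier reads of that level. At a fresh read, add $\zeta\,\omega(\cdot-y^j)$ to $\phi_j$, where $\zeta\in\{-1,1\}$ satisfies $\zeta s^j\le0$. Only then decide whether the level is hit. The added functions have disjoint supports, and each vanishes near all addresses read earlier. Thus the final $\phi_j$ are admissible and consistent with all answers.

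We claim that if query number $\tau$ reads level $j$, then at least $2^{k-j}$ of the queries $1,\ldots,\tau$ have their point $z^j$ within distance $\frac15$ of $z^j(\tau)$. For $j=k$ this is trivial. Assume it for some $j\ge2$, and let query $\tau$ read level $j-1$. It then reads and hits level $j$. Let $\tau'\le\tau$ be the first query to read level $j$ at an address within distance $40$ of $y^j(\tau)$. We show that
\begin{equation}\label{eq:separate}
\|z^j(\tau')-z^j(\tau)\|\ge\tfrac12.
\end{equation}
This is clear if the two addresses are more than $8$ apart. Otherwise the read by $\tau'$ was fresh, because all earlier addresses are at distance greater than $40$ from $y^j(\tau)$. Then $\phi_j(y^j(\tau))=\zeta$, where $\zeta s^j(\tau')\le0$. Since $\tau$ hits level $j$, we have $\zeta s^j(\tau)\ge\frac12$, and \eqref{eq:separate} follows.

The induction hypothesis, applied to $\tau$ and to $\tau'$, gives two sets of $2^{k-j}$ queries among $1,\ldots,\tau$. They are disjoint by \eqref{eq:separate}. Every query in either set has $z^{j-1}$ within $(40+\frac15)/\Gamma\le\frac15$ of $z^{j-1}(\tau)$. This proves the claim.

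For $j=1$, the claim shows that none of the queries reads level $1$. Hence no answer depends on $\phi_1$.
\end{proof}

We now embed $\Psi_k$ in a control problem. Delay lines with gain $\Lambda$ supply the expansion factor $\Gamma$.

\begin{thm}[Polynomial lower bound]\label{thm:poly}
Let $\gamma\Lambda^2>1$ and $L\ge L_0(\gamma,\Lambda)$. For all sufficiently small $\eps$, we have $N(\eps)\ge\frac14\eps^{-c}$ with $c=c_0/(1/\min\{\sigma,1\}+\log(1/\gamma))$. The problems used have $n_u=O(\log(1/\eps))$ and $n_x=O(\log^2(1/\eps))$.
\end{thm}
\begin{proof}
Let $b$ be the least positive integer for which
\[
\Gamma:=\tfrac12\sqrt\lambda\,(\gamma\Lambda^2)^{b/2}\ge201.
\]
Put $G:=(\lambda\gamma^b)^{-1/2}\ge2$, so that $\Gamma=\Lambda^b/(2G)$. Let $k$ be the largest integer with $G^{-k}>\eps$, and put $\rho_j:=G^{j-k-1}$.

The input is $u=(u^1,\ldots,u^k)$ with $|u^j|\le\rho_j$. Since $\sum_j\rho_j^2\le1$, it lies in the unit ball. The state consists of blocks
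\[
x^{j,i}\in\tfrac12\Lambda^i\rho_j\Z_j,\qquad1\le j\le k,\quad1\le i\le b.
\]
With $x^{0,b}$ empty, the successor state is given by
\[
x_+^{j,1}=\tfrac\Lambda2\,(x^{j-1,b},u^j),\qquad x_+^{j,i+1}=\Lambda x^{j,i}\quad(i<b).
\]
As $\frac12\Lambda^b\rho_{j-1}=\Gamma\rho_j$, we have $(x^{j-1,b},u^j)\in\rho_j\Z_j$, so the state space is invariant. Define
\[
V_{j,i}(z):=\gamma^{-i}\rho_j^2\,\Psi_j\Big(\frac{2z}{\Lambda^i\rho_j}\Big),\qquad\ell(x,u):=V_{k,b}(x^{k,b}),
\]
and let $V(x):=\sum_{j,i}V_{j,i}(x^{j,i})$. Then $\ell+\gamma V\circ f$ equals
\begin{equation}\label{eq:Qchain}
\begin{aligned}
&V_{k,b}(x^{k,b})+\sum_{j=1}^k\sum_{i=1}^{b-1}V_{j,i}(x^{j,i})\\
&\qquad+\sum_{j=1}^k\rho_j^2\,\Psi_j\big(x^{j-1,b}/\rho_j,\,u^j/\rho_j\big).
\end{aligned}
\end{equation}
By Lemma \ref{lem:Psi}, the $j$th term of the last sum has minimum over $u^j$ equal to $\lambda\rho_j^2\Psi_{j-1}(x^{j-1,b}/(\Gamma\rho_j))$. This is $V_{j-1,b}(x^{j-1,b})$ for $j\ge2$, and zero for $j=1$. Thus $V$ solves \eqref{eq:bellman}, and \eqref{eq:Qchain} is $Q^\star$.

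The terms of \eqref{eq:Qchain} depend on disjoint groups of variables. Each of the at most $b+1$ terms with index $j$ has absolute value at most $8\gamma^{-b}\rho_j^2$, gradient norm at most $16\gamma^{-b}\rho_j$, and Hessian norm at most $32$. Also $\|Df\|\le\Lambda$, and $Q^\star$ is $1$-strongly convex in $u$. Assumptions \ref{ass:model} and \ref{ass:convex} therefore hold with a constant independent of $k$.

Under any tilt, $u^j$ depends only on $x^{j-1,b}$, and by Lemma \ref{lem:Psi} this dependence is $1$-Lipschitz. The closed loop thus maps distinct blocks to distinct blocks, with Lipschitz constant at most $\Lambda/\sqrt2$ or $\Lambda$. This gives Assumption \ref{ass:gain}.

A query to $\ell$ is one query to $\Psi_k$, and the first entry of $\pi^\star(0)$ is $G^{-k}\phi_1$. No output is $\eps$-accurate for both $\phi_1=1$ and $\phi_1=-1$. Lemma \ref{lem:adversary} gives
\[
N(\eps)\ge2^{k-1}\ge\tfrac14\eps^{-\log2/\log G}.
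\]
Finally, $b\le1+C/\log(\gamma\Lambda^2)$ for an absolute constant $C$. Hence $2\log G\le\log(1/\lambda)+\log(1/\gamma)+C/\sigma$, which gives the stated exponent.
\end{proof}

\subsection{Dependence on dimension for $\gamma\Lambda\ge1$}

In the next two constructions we choose $Q^\star$ first and recover $\ell$ from \eqref{eq:bellman}, a device due to Boldrin and Montrucchio \cite{boldrin}. The choice is made so that $\ell$ looks like a pure input penalty except near a hidden direction.

\begin{thm}[No dimension-free bound]\label{thm:boundary}
Let $\gamma\Lambda\ge1$, $L\ge L_0(\gamma,\Lambda)$ and $\eps<1$. In dimension $n_x=n_u=n$, every deterministic algorithm needs at least $n/2$ queries in the worst case.
\end{thm}
\begin{proof}
Let $\X=\R^n$, let $\U$ be the unit ball, and let $f(x,u)=x/\gamma+u$. Fix a function $W:\R\to\R$ of finite $C^2$ norm with $W(y)=-y/\gamma-1/(2(1-\gamma))$ for $|y|\le1$. For a unit vector $v$, put
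\[
\ell(x,u):=\tfrac12\|u-v\|^2+W(v^\top x)-\gamma W(v^\top f(x,u)).
\]
Then $V^\star(x)=W(v^\top x)$ and $Q^\star(x,u)=\frac12\|u-v\|^2+V^\star(x)$. The tilted policies do not depend on $x$, so the problem has gain $1/\gamma\le\Lambda$, and its smoothness constants do not depend on $n$.

Near any point with $v^\top x=v^\top u=0$, substitution gives $\ell=\frac12\|u\|^2$. Answer all queries with this function. After fewer than $n/2$ queries, some unit vector $v$ is orthogonal to all states and inputs queried. Both $v$ and $-v$ are consistent with the answers, and their optimal inputs are at distance $2$.
\end{proof}

\begin{thm}[Exponential lower bound]\label{thm:exp}
Let $\gamma\Lambda>1$ and $L\ge L_0(\gamma,\Lambda)$. There is $\delta=\delta(\gamma,\Lambda)>0$ with the following property. Consider the problems in $\Pc(\gamma,\Lambda,L)$ with
\[
f(x,u)=u,\qquad\X=\U=[-n^{-1/2},n^{-1/2}]^n.
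\]
Any randomized algorithm that finds $\pi^\star(0)$, or $V^\star(0)$, to accuracy $\frac15$ with probability at least $\frac23$ on each of them needs at least $\frac1{12}e^{\delta^2n/2}$ queries in the worst case.
\end{thm}
\begin{proof}
Choose $\kappa>1$ with $\kappa^2\le\gamma\Lambda$. Choose a $C^2$ function $\chi:\R\to[0,1]$ with $|\chi'|\le\kappa$ that equals $1$ on $(-\infty,\delta_0]$, for some $\delta_0>0$, and vanishes on $[1,\infty)$. Take $\delta\in(0,\delta_0]$ so small that
\[
2\delta\kappa\sup|\chi''|\le\gamma(\kappa-1).
\]
Let $h$ be a $C^2$ function with $|h|\le2\delta$, $|h'|\le1$, and $h(y)=y$ for $|y|\le\delta$.

Define $\ell_0(x,u):=\frac\kappa2\|u\|^2$. For each vertex $v$ of $\U$, which is a unit vector, define
\[
\ell_v(x,u):=\tfrac\kappa2\|u\|^2+\tfrac\kappa\gamma\big(h(v^\top x)\chi(v^\top u)-v^\top x\big).
\]
Then
\begin{equation}\label{eq:hidden}
\ell_v=\ell_0\quad\text{whenever }|v^\top x|\le\delta\text{ and }|v^\top u|\le\delta.
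\end{equation}
The problem with cost $\ell_0$ is in the class, with $\pi^\star=0$ and $V^\star=0$. For $\ell_v$, put
\[
V(x):=-\frac\kappa\gamma v^\top x-\frac\kappa{2(1-\gamma)}.
\]
Expanding $\|u-v\|^2$ shows that $\ell_v(x,u)+\gamma V(u)$ equals
\begin{equation}\label{eq:Qneedle}
V(x)+\tfrac\kappa2\|u-v\|^2+\tfrac\kappa\gamma h(v^\top x)\chi(v^\top u).
\end{equation}
By the choice of $\delta$, the Hessian of \eqref{eq:Qneedle} in $u$ lies between $I$ and $(2\kappa-1)I$. At $u=v$ the gradient in $u$ is zero and the value is $V(x)$. Thus $V=V^\star$, expression \eqref{eq:Qneedle} is $Q^\star$, and $\pi^\star\equiv v$. The mixed second derivative of $Q^\star$ has norm at most $\kappa^2/\gamma\le\Lambda$, so \eqref{eq:pilip} gives Assumption \ref{ass:gain}. The other constants do not depend on $n$.

An output of accuracy $\frac15$ distinguishes $\ell_0$ from $\ell_v$. Fix the random choices of an algorithm that makes at most $N$ queries, run it on $\ell_0$, and draw $v$ uniformly. For $\|z\|\le1$, Hoeffding's inequality gives $\Pr(|v^\top z|\ge\delta)\le2e^{-\delta^2n/2}$. By \eqref{eq:hidden}, the run on $\ell_v$ is identical except with probability at most $4Ne^{-\delta^2n/2}$. Success with probability $\frac23$ on both problems requires this bound to be at least $\frac13$.
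\end{proof}

In these problems $V^\star$ is affine and $\pi^\star$ is constant. The policy problem can also be conditioned arbitrarily well, by taking $\kappa$ near $1$ at the price of a larger $L_0$. Since the untilted closed loop has Lipschitz constant zero, the tilts in Assumption \ref{ass:gain} cannot be dropped.

\subsection{Explicitly given models}

The last obstruction persists when the model is fully known. We use two published results.
\begin{enumerate}
\item[(a)] If a randomized polynomial-time algorithm decides satisfiability of Boolean formulas promised to have at most one satisfying assignment, then NP $=$ RP \cite{valiant}.
\item[(b)] For fixed $\delta>0$ there are polynomial-time encodings $\mathrm{Enc}:\{0,1\}^k\to\{-1,1\}^n$, with $n$ polynomial in $k$, that are list-decodable in polynomial time. That is, given $z\in\{-1,1\}^n$, one can list all $y$ with $\mathrm{Enc}(y)^\top z\ge\delta n$ \cite{stv}.
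\end{enumerate}
The idea of encoding a witness so that it can be recovered from a weakly correlated word appears in \cite{kumar}.

\begin{thm}[Computational hardness]\label{thm:np}
Let $\gamma$ be rational, $\gamma\Lambda>1$ and $L\ge L_0(\gamma,\Lambda)$. Suppose that each problem in Theorem \ref{thm:exp} is given by a program that evaluates $\ell$ and its gradient exactly, in polynomial time, in the rational coordinates $\sqrt n\,(x,u)$. If a randomized polynomial-time algorithm finds $\pi^\star(0)$, or $V^\star(0)$, to accuracy $\frac15$ with probability at least $\frac23$, then {\normalfont NP $=$ RP}.
\end{thm}
\begin{proof}
In the previous proof, take $\kappa$ and $\delta$ rational, and take $h$ and $\chi$ piecewise polynomial with rational data. Given a formula with at most one satisfying assignment $y$, use the cost $\ell_v$ with $v=\mathrm{Enc}(y)/\sqrt n$ if $y$ exists, and $\ell_0$ otherwise. By (a), it suffices to construct a program for this cost without knowing $y$.

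For $z\in[-1,1]^n$ we have $z=\frac12\int_{-1}^1\mathrm{sign}(z-\tau\mathbf 1)\,d\tau$, and the integrand takes at most $n+1$ values outside a finite set of $\tau$. If $\mathrm{Enc}(y)^\top z>\delta n$, then one of these sign vectors satisfies the same inequality.

At a point $(x,u)$, the program applies (b) to the sign vectors obtained from $z=\pm\sqrt n\,x$ and $z=\pm\sqrt n\,u$, and tests every listed assignment. If one satisfies the formula, the program knows $v$ and evaluates $\ell_v$. Otherwise it evaluates $\ell_0$. In that case either no $y$ exists or the conditions of \eqref{eq:hidden} hold, so the value and gradient are correct.
\end{proof}

\section{Conclusion}\label{sec:conc}

For smooth, deterministic, discounted problems, strong convexity of $Q^\star$ in the input guarantees a dimension-free deterministic algorithm exactly when $\gamma\Lambda<1$, once the smoothness bound is large enough. The guarantee is polylogarithmic in the accuracy exactly when $\gamma\Lambda^2\le1$. In the tractable range, trajectories supply valid cuts that keep the policy problem convex and are tight at any prescribed points.

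Several questions remain open. The exact exponent in the middle regime is not determined, and our upper bound on it diverges as $\gamma\Lambda\to1$. The lower bounds in that regime and at $\gamma\Lambda=1$ are proved only for deterministic algorithms. Stochastic dynamics and active state constraints are not covered.

\begin{thebibliography}{99}
\bibitem{gu} S. Gu, T. Lillicrap, I. Sutskever, and S. Levine, ``Continuous deep Q-learning with model-based acceleration,'' in \emph{Proc. ICML}, 2016.
\bibitem{amos} B. Amos, L. Xu, and J. Z. Kolter, ``Input convex neural networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{warrington} J. Warrington, ``Learning continuous $Q$-functions using generalized Benders cuts,'' arXiv:1902.07664, 2019.
\bibitem{pereira} M. V. F. Pereira and L. M. V. G. Pinto, ``Multi-stage stochastic optimization applied to energy planning,'' \emph{Math. Program.}, vol. 52, 1991.
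\bibitem{gddp} J. Warrington, P. N. Beuchat, and J. Lygeros, ``Generalized dual dynamic programming for infinite horizon problems in continuous state and action spaces,'' arXiv:1711.07222, 2017.
\bibitem{chow} C.-S. Chow and J. N. Tsitsiklis, ``The complexity of dynamic programming,'' \emph{J. Complexity}, vol. 5, 1989.
\bibitem{onestate} ``The cost of solving a discounted Bellman equation at one state,'' arXiv:2612.24076, 2026.
\bibitem{lan} G. Lan, ``Complexity of stochastic dual dynamic programming,'' arXiv:1912.07702, 2019.
\bibitem{ju} C. Ju and G. Lan, ``Dual dynamic programming for stochastic programs over an infinite horizon,'' arXiv:2303.02024, 2023.
\bibitem{barros} P. Barros, V. Guigues, J. Liang, and R. Monteiro, ``Dimension-free complexity guarantees for dual dynamic programming,'' arXiv:2606.10203, 2026.
\bibitem{bhandari} J. Bhandari and D. Russo, ``Global optimality guarantees for policy gradient methods,'' arXiv:1906.01786, 2019.
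\bibitem{kim} J. Kim, Y. Ding, Y. Bi, and J. Lavaei, ``The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming,'' arXiv:2409.00655, 2024.
\bibitem{chen} X. Chen, Y. Hu, and M. Zhao, ``Landscape of policy optimization for finite horizon MDPs with general state and action,'' arXiv:2409.17138, 2024.
\bibitem{weisz} G. Weisz, P. Amortila, and C. Szepesv\'ari, ``Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions,'' arXiv:2010.01374, 2020.
\bibitem{kane} D. Kane, S. Liu, S. Lovett, and G. Mahajan, ``Computational-statistical gaps in reinforcement learning,'' arXiv:2202.05444, 2022.
\bibitem{hinderer} K. Hinderer, ``Lipschitz continuity of value functions in Markovian decision processes,'' \emph{Math. Methods Oper. Res.}, vol. 62, 2005.
\bibitem{fractal} T. Wang, S. Herbert, and S. Gao, ``Fractal landscapes in policy optimization,'' in \emph{Proc. NeurIPS}, 2023.
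\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{polyak} B. T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 3, 1963.
\bibitem{jarre} F. Jarre, ``On Nesterov's smooth Chebyshev--Rosenbrock function,'' \emph{Optim. Methods Softw.}, vol. 28, 2013.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{boldrin} M. Boldrin and L. Montrucchio, ``On the indeterminacy of capital accumulation paths,'' \emph{J. Econ. Theory}, vol. 40, 1986.
\bibitem{valiant} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol. 47, 1986.
\bibitem{stv} M. Sudan, L. Trevisan, and S. Vadhan, ``Pseudorandom generators without the XOR lemma,'' \emph{J. Comput. Syst. Sci.}, vol. 62, 2001.
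\bibitem{kumar} R. Kumar and D. Sivakumar, ``Proofs, codes, and polynomial-time reducibilities,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 1999.
\end{thebibliography}

\appendix[Examples for Assumptions \ref{ass:convex} and \ref{ass:gain}]

The gain places no restriction on the shape of $V^\star$. Let $\X=\U$ and $f(x,u)=u$. Take a smooth $\Lambda$-Lipschitz map $\phi:\U\to\U$ and any smooth function $V$. As in \cite{boldrin}, the cost
\[
\ell(x,u)=\tfrac12\|u-\phi(x)\|^2+V(x)-\gamma V(u)
\]
has $V^\star=V$ and $\pi_w(x)=\mathrm{Proj}_\U(\phi(x)-w)$. The three assumptions therefore hold for some $L$. Valid cuts of the form $\ell+\nu^\top f+\xi$ cannot be tight at inputs where $V$ exceeds its convex envelope, whereas Theorem \ref{thm:cuts} applies whenever $\gamma\Lambda<1$.

The assumptions can also be verified from problem data, as follows.

\begin{prop}
Let $\X=\R^{n_x}$, $f(x,u)=f_0(x)+Bu$ and $\ell(x,u)=\ell_x(x)+\frac R2\|u\|^2$. Suppose that $|\ell_x|$ and $\|\nabla\ell_x\|$ are at most $C$, that $\nabla\ell_x$ and $Df_0$ are $C$-Lipschitz, and that $\|Df_0\|\le a$ with $a>0$ and $\gamma a^2<1$. For all sufficiently large $R$, the problem lies in a class $\Pc(\gamma,\Lambda,L)$ with $\gamma\Lambda^2<1$. Neither the required $R$ nor $\Lambda$ and $L$ depend on the dimensions.
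\end{prop}
\begin{proof}
Choose $\vartheta\in(0,1)$ so that $\Lambda:=a/(1-\vartheta)$ satisfies $\gamma\Lambda^2<1$. Put
\[
K_1:=\frac C{1-\gamma a},\qquad K_2:=\frac{C+\gamma CK_1}{1-\gamma a\Lambda},
\]
and let $R\ge\max\{\gamma K_2\|B\|^2/\vartheta,\ 1/(1-\vartheta)\}$. Let $\mathcal V$ be the set of bounded functions $V$ whose gradient is $K_2$-Lipschitz and has norm at most $K_1$. This set is closed under uniform limits.

For $V\in\mathcal V$, the function $u\mapsto\frac R2\|u\|^2+w^\top u+\gamma V(y+Bu)$ is $(1-\vartheta)R$-strongly convex. Its minimizer $u(y)$ over $\U$ has Lipschitz constant at most $\gamma K_2\|B\|/((1-\vartheta)R)$. Hence $y\mapsto y+Bu(y)$ is $1/(1-\vartheta)$-Lipschitz, and the corresponding closed loop $F$ is $\Lambda$-Lipschitz.

For $w=0$, the Bellman update of $V$ has gradient $\nabla\ell_x+\gamma Df_0^\top(\nabla V\circ F)$. Its norm is at most $C+\gamma aK_1=K_1$, and its Lipschitz constant is at most $C+\gamma CK_1+\gamma a\Lambda K_2=K_2$. The Bellman operator is thus a contraction of $\mathcal V$ into itself, so $V^\star\in\mathcal V$. The previous paragraph with $V=V^\star$ gives the required strong convexity and gain, and \eqref{eq:bellman} gives the smoothness of $Q^\star$.
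\end{proof}

\end{document}
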